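# The Attainable Power of Spatial False Discovery Rate Control for Weak, Extended Effects

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spatial methods for false discovery rate (FDR) control pool neighboring voxels to find effects too weak to be seen individually. We determine how much they can find if the voxelwise FDR must be at most $\alpha$ for every arrangement of the true nulls. Consider $n$ voxels with independent normal noise. Suppose that non-vanishing proportions are null and active, and that the positive effects have order $\Delta\to0$ and are nearly constant over volumes much larger than $\Delta^{-2}$. We find the largest power attainable with probability tending to one, up to an arbitrarily small change in $\alpha$ and outside certain critical orders of $\Delta$. For constant effects, test-independent methods pass from no power to full power at $\Delta=\log(1/\alpha)/\sqrt{2\log n}$. With an empirical null and one-sided normal shift alternatives, the transition is set by the extreme Gauss–Hermite weights, and has order $n^{-1/14}$ at $\alpha=0.05$. The baseline with a theoretical null and shift alternatives is $n^{-1/4}$. The attaining procedures choose their own neighborhood range and control the FDR in finite samples under dependence of known finite range. For a theoretical null, we also determine the attainable outcomes, apart from boundary cases, under any known binary hidden field whose estimation error has no jump at $\Delta$.**

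***Index Terms*—False discovery rate, Markov random field, Empirical null, Gaussian quadrature, Neuroimaging**

## I. INTRODUCTION

An imaging study tests one hypothesis at each of a very large number of voxels. The effects of interest often occupy whole regions, and averaging over a region reveals effects that no single voxel shows. However, a significant average does not establish that most voxels in the region are active [1], [2].

The false discovery rate (FDR) of [3] asks for this stronger conclusion. If $N_R$ hypotheses are rejected and $N_{01}$ of them are true nulls, then $\mathrm{FDR}=\mathbb E(N_{01}/\max\{N_R,1\})$.

Nguyen, McLachlan, Cherbuin, and Janke [4] proposed to bring spatial information into FDR control through a Markov random field (MRF). They wanted a method that works from the $p$-values of any test, allows an empirical null [5], and selects its own neighborhood range. Their guarantee is asymptotic and assumes spatial coherence. Their simulations vary the size of the features and the size of the effect. At the smallest effect, no method found much more than a tenth of the active voxels, even in features of $60^3$ voxels. We ask how much of such a loss is unavoidable, and what test independence and the empirical null each cost.

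Existing theory addresses neighboring questions. Posterior rules are optimal when a hidden field is correctly specified [6]–[8]. Other methods learn spatial or covariate weights [9]–[12], in some cases with finite-sample validity. Detection boundaries are known for weak clustered signals [13], but they concern the presence of a signal. Lower limits on the usable FDR level are known for particular procedures [14], [15]. To our knowledge, the best power among all valid voxelwise procedures has not been determined for weak, extended effects.

We show that each active voxel has a *floor*. This is the proportion of nulls that could be hidden among similar voxels without detectably changing the image. A valid procedure must budget for these nulls whether or not they are present, and this is the only asymptotic cost of validity. We compute the floors for four model classes and give procedures that attain the resulting power. These results require effects of comparable size, dense features that can be resolved by averaging, and a known dependence range. For a theoretical null, we then treat arbitrary binary hidden fields, under a continuity condition.

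The closest earlier work concerns counting the non-null hypotheses. Confidence bounds obtained from a band around the empirical distribution appear in [16]–[18]. In particular, Brennan, Vinayak, and Jamieson [18] showed that order $\Delta^{-4}$ observations are necessary and sufficient to estimate the weight of a weak normal component when the null is known. The exponent in our baseline case is therefore theirs. Counting and testing with unknown null parameters are studied in [19]–[21]. Our contributions are the exact floors for test-independent and empirical-null inference, the matching spatial procedures, and the result for hidden fields.

## II. LIMITS ON FDR CONTROL

### A. Model Classes

The voxels form the cube $\{1,\dots,m\}^3$, with $n=m^3$, and distances are measured in the maximum norm. Voxel $i$ has $p$-value $P_i$ and $z$-score $Z_i=\Phi^{-1}(1-P_i)$.

Fix $\alpha\in(0,1)$ and a known integer $r\ge0$. An image is *$r$-dependent* if the $z$-scores on any two sets at distance greater than $r$ are independent. We put $b=3(r+1)$ and take $m$ to be a multiple of $b$.

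We consider four classes of $r$-dependent images. In each class, the set of null voxels is arbitrary.

- $\mathcal T$ (theoretical null): $Z_i\sim N(\mu_i,1)$ with $\mu_i\ge0$. Voxel $i$ is null if $\mu_i=0$.
- $\mathcal P$ (test-independent): null $p$-values are uniform, and the others have arbitrary laws.
- $\mathcal E$ (empirical null): $Z_i\sim N(\mu_i,\sigma^2)$ with $\mu_i\ge\mu_0$, where $\mu_0$ and $\sigma>0$ are unknown. Voxel $i$ is null if $\mu_i=\mu_0$.
- $\mathcal U$ (both relaxations): null $z$-scores are $N(\mu_0,\sigma^2)$ with unknown parameters, and the others have arbitrary laws with means above $\mu_0$.

The convention that the null has the lowest mean follows [4]; see also [20].

A procedure returns a rejection set $R$ and may be randomized. It is *valid* for a class if $\mathrm{FDR}\le\alpha$ for every member of that class. It then also controls the FDR when the member is drawn at random, for example by an MRF.

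### B. Weak Effects

We evaluate power at images
$$Z_i=\theta_i+\xi_i,\qquad \xi_i\sim N(0,1),\tag{1}$$
with $r$-dependent noise. These belong to all four classes. Let $S=\{i:\theta_i>0\}$, let $N_{11}=|R\cap S|$, and let $\mathrm{TPP}=N_{11}/|S|$ be the true positive proportion. Limits are taken as $n\to\infty$, and $\theta$ depends on $n$.

**(A1)** There are constants $K\ge1$ and $\kappa>0$, and a sequence $\Delta\to0$, such that $\theta_i\in\{0\}\cup[\Delta,K\Delta]$ for all $i$, and $\kappa n\le|S|\le(1-\kappa)n$.

**(A2)** There is a sequence $d_n\le m$ with $d_n^3\Delta^2\to\infty$ and
$$\sum_i\ \max_{i':\,\mathrm{dist}(i,i')\le d_n}(\theta_i-\theta_{i'})^2=o(n\Delta^2).$$

For constant effects, (A2) says that almost all voxels lie farther than $d_n$ from the boundary of $S$. Local averaging then recovers $S$ with $o_P(n)$ errors. Any loss of power is thus due to the requirement of validity.

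### C. Floors

Let $\mathrm{He}_l$ be the Hermite polynomials for $N(0,1)$, and let $x_k$ be the largest zero of $\mathrm{He}_k$. The weight of the node $-x_k$ in the $k$-point Gauss rule is
$$w_k=\Big(\sum_{l=0}^{k-1}\mathrm{He}_l(x_k)^2/l!\Big)^{-1}.$$
This rule integrates polynomials of degree at most $2k-1$ exactly [22]. The weights decrease to zero, and
$$w_1=1,\quad w_2=\tfrac12,\quad w_3=\tfrac16,\quad w_4\approx0.0459,\quad w_5\approx0.0113,\quad w_6\approx0.0026.$$

Table I defines the floors $\lambda_i$ for $i\in S$. For $i\notin S$, we set $\lambda_i=w_k$ in class $\mathcal E$ and $\lambda_i=1$ otherwise.

**Table I. Floors of the active voxels**

| Class | Regime | Floor $\lambda_i$ |
|---|---|---|
| $\mathcal T$ | $n\Delta^4\to\infty$ | $0$ |
| $\mathcal T$ | $n\Delta^4\to0$ | $1$ |
| $\mathcal P$ | any | $\exp(-\theta_i\sqrt{2\log n})$ |
| $\mathcal E$ | $n\Delta^{4k-2}\to\infty$ and $n\Delta^{4k+2}\to0$, for fixed $k\ge1$ | $w_k$ |
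| $\mathcal U$ | any | $1$ |

Write $\Lambda(Q)=\sum_{i\in Q}\lambda_i$, and define
$$W_n(a)=\max\{|Q|/|S|:\ Q\subseteq S,\ \Lambda(Q)\le a|Q|\}.$$
This is the largest fraction of active voxels whose average floor is at most $a$.

### D. An Upper Bound on Power

**Theorem 1.** *Assume (A1) and independent noise in (1), and take any row of Table I. For every sequence of valid procedures and every $\eta>0$,*
$$\limsup_{n\to\infty}\ \mathbb E\Big[\frac{\Lambda(R)}{|R|}\,I\{|R|\ge\eta n\}\Big]\le\alpha.\tag{2}$$
*Consequently,*
$$\limsup_{n\to\infty}\ \mathbb P\big(\mathrm{TPP}\ge W_n(\alpha+\eta)+\eta\big)\le\frac{\alpha}{\alpha+\eta}<1.\tag{3}$$
*Of the conditions in Table I, only those with limit zero are needed.*

The theorem covers procedures designed with knowledge of $\theta$. The right side of (3) cannot in general be zero, because rejecting everything with probability $\alpha$ is valid. All proofs are given in Appendix A.

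The construction for $\mathcal P$ is informative at practical sizes. Scenario S3E1 of [4] has $864{,}000$ active voxels with $\theta_i=1$. Making each of them null with probability $\lambda$ can be concealed, up to total variation $\lambda\Phi(z)-\Phi(z-1)$ per voxel, where $z=\log\lambda+1/2$. For $\lambda=0.01$, the distance between the laws of the two whole images is less than $0.04$.

## III. SPATIAL FDR CONTROL

### A. Auditing a Set of Voxels

A *fold* is a set of voxels, chosen independently of the data, whose pairwise distances exceed $r$. Its *training set* consists of the voxels farther than $r$ from it. A *cell* is a subset of a fold that is selected using only the training $z$-scores and independent randomization. Folds resemble the coding sets of [23], and the use of held-out data follows the idea of cross-weighting [12].

Suppose that we have $J$ disjoint cells, some of which may be empty. Fix $\gamma\in(0,\alpha)$ and put $L=\log(J/\gamma)$. We *audit* each cell $C$ by computing an upper confidence bound $U(C)$ for its number of nulls.

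For $\mathcal P$, let $q=(\log n)^2/n$ and
$$U(C)=\frac1q\Big(\sum_{i\in C}I\{P_i>1-q\}+\sqrt{2|C|qL}\Big).\tag{4}$$
This is a confidence-bound version of the estimator of [24], with its cutoff far in the tail.

For $\mathcal E$, we adapt the bands of [16], [18]. Put $\varepsilon_C=(4+\sqrt L)/\sqrt{|C|}$. An *explanation* consists of $\mu_0$, $\sigma>0$, and a distribution $G_C$ on $[\mu_0,\infty)$ for each nonempty cell. We require that, for every such cell, $G_C*N(0,\sigma^2)$ be at Kolmogorov distance less than $\varepsilon_C$ from the empirical law of its $z$-scores. Set
$$U(C)=|C|\sup G_C(\{\mu_0\}),\tag{5}$$
where the supremum is over explanations. If there is no explanation, or $C$ is empty, set $U(C)=|C|$. For $\mathcal T$, use (5) with $(\mu_0,\sigma)$ fixed at $(0,1)$.

A union of cells *passes the audit* if, summing over its cells,
$$\sum U(C)\le(\alpha-\gamma)\sum|C|.\tag{6}$$

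**Theorem 2.** *For each of $\mathcal T$, $\mathcal P$, and $\mathcal E$, and every $n$, a procedure whose rejection set always passes the corresponding audit is valid.*

### B. Range Estimation and Rejection Rule

Divide the image into blocks of side $b$. The $b^3$ residue classes modulo $b$ are folds, each with one voxel per block. For such a fold $A$, let $A'$ and $A''$ be the residue classes obtained by adding $r+1$ and $2(r+1)$, respectively, to every coordinate. The three classes are at distance greater than $r$ from one another.

Choose integers $h=h_n\ge2$ with $h\to\infty$ and $h=O(\log n)$. Put $J=b^3h$ and $\gamma=\alpha/h$. For each fold $A$, proceed as follows.

1. For each $d\in\{1,2,4,\dots\}$ with $d\le m/b$, give every block a score $Y^d$. This is the mean $z$-score of the $A'$-voxels in the blocks at most $d$ blocks away.
2. Select $\hat d$ to minimize the sum of squared differences between $Y^d$ and the $z$-scores on $A''$. This is a normal analogue of the pseudo-likelihood range selection in [4].
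3. Sort the voxels of $A$ by decreasing $Y^{\hat d}$. Cut the list into $h$ consecutive cells whose sizes differ by at most one.
4. Reject the longest initial run of cells that passes the audit, which may be empty.

The union of the rejected runs satisfies (6), so the rule is valid by Theorem 2.

### C. Optimality

**Theorem 3.** *Assume (1), (A1), and (A2), with any $r$-dependent noise. Consider one of the following cases:*

- *class $\mathcal P$;*
- *class $\mathcal T$ with floor $0$, where $n\Delta^4/(h\log h)\to\infty$;*
- *class $\mathcal E$ with floor $w_k$, where $k\ge2$ and $n\Delta^{4k-2}/(h\log h)\to\infty$.*

*Then, for every $\eta\in(0,\alpha)$, the rule of Section III-B satisfies*
$$\mathbb P\big(\mathrm{TPP}\ge W_n(\alpha-\eta)-\eta\big)\to1.$$

The rule does not use $\Delta$, $K$, $\kappa$, $k$, or $d_n$. Since $h$ may diverge arbitrarily slowly, Theorem 3 covers every regime of Table I with a floor below one. In the other regimes, $W_n(a)=0$ for $a<1$. Thus $W_n(\alpha)$ is the best attainable power, up to an arbitrarily small change in $\alpha$.

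Say that there is *full power* if some valid procedure has $\mathrm{TPP}\to1$ in probability. Say that there is *no power* if no valid procedure has $\mathbb P(\mathrm{TPP}\ge\eta)\to1$ for any $\eta>0$. Theorems 1 and 3 immediately give the following.

**Corollary 4.** *Assume (A1), (A2), independent noise, and $\theta_i=\Delta$ on $S$.*

1. *In $\mathcal T$, there is full power if $n\Delta^4\to\infty$, and no power if $n\Delta^4\to0$.*
2. *In $\mathcal P$, there is full power if $\liminf\Delta\sqrt{2\log n}>\log(1/\alpha)$, and no power if $\limsup\Delta\sqrt{2\log n}<\log(1/\alpha)$.*
3. *In $\mathcal E$, suppose that $w_k<\alpha<w_{k-1}$. There is full power if $n\Delta^{4k-2}\to\infty$, and no power if $n\Delta^{4k-2}\to0$.*
4. *In $\mathcal U$, there is no power.*

With an empirical null, the critical effect therefore has order $n^{-1/14}$ at $\alpha=0.05$ and $0.1$. It has order $n^{-1/22}$ at $\alpha=0.005$ and $0.01$.

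## IV. HIDDEN RANDOM FIELDS

When features are too small for (A2), even a procedure that knows their distribution can make many errors. We now compare valid procedures with such an oracle.

Let $H\in\{0,1\}^n$ have an arbitrary law $\Pi_n$, and let
$$Z_i=\Delta H_i+\xi_i,\qquad\Delta\to0,\tag{7}$$
where the $\xi_i$ are independent $N(0,1)$ variables, independent of $H$. The law $\Pi_n$ may be an MRF of any range and interaction strength, with parameters that vary between voxels.

Define $M_n(t)=n^{-1}\sum_i\mathbb E\,\mathrm{var}(H_i\mid tH+\xi)$. We use the continuity condition
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \big[M_n((1-\delta)\Delta)-M_n((1+\delta)\Delta)\big]=0.\tag{8}$$
The functions $M_n$ are bounded and nonincreasing. By Helly's theorem, every sequence $\Pi_n$ therefore has a subsequence along which (8) holds with $t\Delta$ in place of $\Delta$, for all but countably many $t>0$.

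A sequence of procedures has *outcome* $(x,y)$ if $N_{01}/n\to x$ and $N_{11}/n\to y>0$ in probability under (7).

**Theorem 5.** *Consider either class $\mathcal T$ with $n\Delta^4\to\infty$ and $\lambda=0$, or class $\mathcal P$ with $\Delta\sqrt{2\log n}\to c\in(0,\infty]$ and $\lambda=e^{-c}$.*

1. *Every outcome of valid procedures satisfies*
$$\frac{x}{x+y}\le\frac{\alpha-\lambda}{1-\lambda}.\tag{9}$$
2. *Assume (8). If some sequence of procedures, valid or not, has an outcome that satisfies (9) strictly, then some sequence of valid procedures has the same outcome.*

Apart from the boundary case, test-independent validity thus reduces the oracle's level from $\alpha$ to $(\alpha-e^{-c})/(1-e^{-c})$. The reduction is the same for every field that satisfies (8). The procedures in part 2 use $\Pi_n$ and $\Delta$ as a working model, but they remain valid in finite samples when that model is wrong.

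## V. CONCLUSION

For dense, weak, and resolvable effects, spatial averaging locates the active region. The power of a valid procedure is then limited by the nulls that could be concealed inside that region. Of the three aims in [4], automatic range selection has no asymptotic cost. An empirical null with shift alternatives has a polynomial cost that depends on $\alpha$. Test independence limits the usable effects to order $(\log n)^{-1/2}$, however large the features are.

The power results are asymptotic, and we have not tuned the audits or assessed them numerically. We do not determine the power at the critical orders, such as $n\Delta^{14}$ tending to a positive constant. An analogue of Theorem 5 for the empirical null also remains open.

## APPENDIX A: PROOFS OF THEOREMS

Below, $\phi$ is the standard normal density and $\zeta$ is an independent $N(0,1)$ variable. The letter $B$ denotes constants that do not depend on $n$.

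### Two Lemmas on Moments

The first lemma is a standard moment-matching bound (cf. [25]). The second is the Gauss–Radau construction in the matrix form of [26].

**Lemma 6.** *Let $X$ and $X'$ have mean zero and equal moments through order $j\ge1$. Suppose that their $l$th absolute moments are at most $B^l\sqrt{l!}$ for all $l$. Then the $\chi^2$-divergence of $uX'+\zeta$ from $uX+\zeta$ is $O(u^{2j+2})$ as $u\to0$, with a constant that depends only on $B$ and $j$.*

*Proof:* The density of $uX+\zeta$ is $f=\phi\sum_l u^l\,\mathbb E(X^l)\,\mathrm{He}_l/l!$, and similarly for $f'$. Jensen's inequality gives $f\ge\phi\exp(-u^2\mathbb EX^2/2)$. By orthogonality,
$$\int\frac{(f'-f)^2}{f}\le4e^{u^2\mathbb EX^2/2}\sum_{l>j}(Bu)^{2l}.\qquad\blacksquare$$

**Lemma 7.** *For each $y>x_k$, there is a finitely supported law $Q_y$ whose smallest atom is $-y$ and whose moments through order $2k$ are those of $N(0,1)$. As $y\downarrow x_k$, we have $Q_y(\{-y\})\to w_k$. The supports are uniformly bounded for $y$ in compact subsets of $(x_k,\infty)$.*

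*Proof:* Let $e_l=\mathrm{He}_l/\sqrt{l!}$, so that $ze_l=\sqrt{l+1}\,e_{l+1}+\sqrt l\,e_{l-1}$. Take the symmetric tridiagonal matrix indexed by $0,\dots,k$ with off-diagonal entries $\sqrt1,\dots,\sqrt k$. Let its diagonal be zero, except for the last entry $\sqrt{k+1}\,e_{k+1}(-y)/e_k(-y)$. Let $Q_y$ be its spectral measure at coordinate $0$.

A closed walk from $0$ of length at most $2k$ can neither use the last diagonal entry nor reach index $k+1$. Hence these moments agree with those of the infinite Hermite matrix, which are the normal moments.

By the recurrence, $(e_l(-y))_{l\le k}$ is an eigenvector with eigenvalue $-y$. The eigenvalues of the leading $k\times k$ block are the zeros of $\mathrm{He}_k$. By interlacing, all other eigenvalues are at least $-x_k$.

Thus $Q_y(\{-y\})=1/\sum_{l\le k}e_l(y)^2$, which tends to $w_k$. The last assertion holds because the matrix is continuous in $y$. $\blacksquare$

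### Proof of Theorem 1

Let $f_i(z)=\phi(z-\theta_i)$. In each case, we draw a member of the class at random, independently over voxels. Voxel $i$ is null with probability $\lambda_i'$, has density $\phi_0$ when null, and has marginal density $f_i'$. We will arrange that
$$\mathrm{TV}\Big(\prod_if_i,\prod_if_i'\Big)\to0,\qquad\max_i\int|f_i'-\phi_0|\to0.\tag{10}$$

Let $\mathbb E'$ denote expectation in this randomized model. The posterior null probability of voxel $i$ is $\tau_i=\lambda_i'\phi_0(Z_i)/f_i'(Z_i)$, and $\mathbb E'|\tau_i-\lambda_i'|\le\int|\phi_0-f_i'|$. Validity gives
$$\alpha\ge\mathbb E'\Big[\frac{\sum_{i\in R}\tau_i}{|R|}I\{|R|\ge\eta n\}\Big]\ge\mathbb E'\Big[\frac{\sum_{i\in R}\lambda_i'}{|R|}I\{|R|\ge\eta n\}\Big]-o(1).$$
The last integrand lies in $[0,1]$, so (10) lets us replace $\mathbb E'$ by $\mathbb E$. To prove (2), it is therefore enough to obtain (10) with $\lambda_i'\ge\lambda_i-\delta$ for all $i$ and large $n$, for each fixed $\delta\in(0,1)$.

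In every construction, $\phi_0$ tends to $\phi$ in total variation. The second part of (10) then follows from the first, because $\Delta\to0$. For the first part, it suffices that the voxelwise total variation distances, or the voxelwise $\chi^2$-divergences, have sum $o(1)$.

*Class $\mathcal T$.* With floor zero, (2) follows directly from validity at (1). Suppose that $n\Delta^4\to0$. For $i\in S$, set $\mu_i=\theta_i/\delta$ with probability $\delta$, and $\mu_i=0$ otherwise. The mean is preserved, so Lemma 6 with $j=1$ bounds each divergence by $O(\Delta^4)$.

*Class $\mathcal P$.* Leave the null voxels unchanged. Put $z_n=\sqrt{2\log n}$. For $i\in S$, let
$$\lambda_i'=\exp(-\theta_iz_n-\theta_i^2/2)=\lambda_i+o(1).$$
Take the alternative density proportional to $(f_i-\lambda_i'\phi)_+$. Since $f_i\ge\lambda_i'\phi$ on $[-z_n,\infty)$,
$$\mathrm{TV}(f_i,f_i')=\int(\lambda_i'\phi-f_i)_+\le\Phi(-z_n)=o(1/n).$$

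*Class $\mathcal E$.* By Lemma 7, we can fix $y>x_k$ and $s>0$ such that $Q_t(\{-t\})\ge w_k-\delta$ for all $t\in[y,y+K/s]$. Put
$$\sigma^2=1-s^2\Delta^2,\qquad\mu_0=-sy\Delta,\qquad y_i=y+\theta_i/(s\Delta).$$
At every voxel, draw $X_i\sim Q_{y_i}$ and set $\mu_i=\theta_i+s\Delta X_i$. Then $\mu_i\ge\mu_0$, with equality having probability at least $w_k-\delta$.

The variable $\mu_i+\sigma\zeta$ would have density exactly $f_i$ if $X_i$ were standard normal. Lemma 6, with $j=2k$ and $u=s\Delta/\sigma$, bounds each divergence by $O(\Delta^{4k+2})=o(1/n)$.

*Class $\mathcal U$.* Take $\mu_0=-\Delta$ and $\sigma^2=1-\Delta$. Completing the square gives
$$\inf_z\frac{f_i(z)}{\phi_0(z)}=\sigma\exp\Big(-\frac{(\theta_i+\Delta)^2}{2\Delta}\Big)\ge\sigma e^{-(K+1)^2\Delta/2}=:\lambda'\to1.$$
Thus $f_i$ is itself a mixture that gives weight $\lambda'$ to $\phi_0$. The other component has mean above $\mu_0$, because $\theta_i>\mu_0$.

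This proves (2). The argument is uniform in $\theta$ and does not use the bounds on $|S|$.

Finally, on the event in (3), we have $|R|\ge\eta\kappa n$, and the average floor over $R\cap S$ exceeds $\alpha+\eta$. No null voxel has a smaller floor than an active one, so $\Lambda(R)>(\alpha+\eta)|R|$. Now (3) follows from (2) by Markov's inequality. $\blacksquare$

### Proof of Theorem 2

Fix a cell, and condition on its training data and on the randomization. By $r$-dependence, its $z$-scores are independent and keep their marginal laws.

In $\mathcal P$, suppose that $C$ contains $V$ nulls. The count in (4) is at least a $\mathrm{Binomial}(V,q)$ variable. By Chernoff's bound, it falls below $Vq-\sqrt{2VqL}$ with probability at most $e^{-L}$. Outside that event, $V\le U(C)$.

In $\mathcal T$ and $\mathcal E$, let $G_C^0$ be the empirical law of the true means in $C$. Let $D_C$ be the Kolmogorov distance between $G_C^0*N(0,\sigma^2)$ and the empirical law of the $z$-scores. Symmetrization bounds $\mathbb ED_C$ by $2/|C|$ times the expected maximum modulus of a simple random walk of length $|C|$. Doob's inequality then gives $\mathbb ED_C\le4/\sqrt{|C|}$. By the bounded differences inequality, $\mathbb P(D_C\ge\varepsilon_C)\le e^{-2L}$.

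Let $\mathcal G$ be the event that $D_C<\varepsilon_C$ for all nonempty cells. On $\mathcal G$, the truth is an explanation, so each $U(C)$ bounds the number of nulls in $C$.

In every class, all the bounds therefore hold with probability at least $1-Je^{-L}=1-\gamma$. When they do, (6) gives $N_{01}\le(\alpha-\gamma)N_R$. Hence $\mathrm{FDR}\le\alpha$. $\blacksquare$

### Sharpness of the Audits

For a nonempty cell, define
$$\rho(C)=\min_{y\in[\Delta,K\Delta]}\frac{1}{|C|\Delta}\sum_{i\in C}|\theta_i-y|.$$

**Lemma 8.** *Assume (1) with $r$-dependent noise, $\theta_i\in\{0\}\cup[\Delta,K\Delta]$, and $\Delta\to0$.*

*(a) In $\mathcal P$,*
$$\mathbb E\sum_C\big(U(C)-\Lambda(C)\big)_+\le o(n)+Bn\sqrt{J(1+L)}/\log n.$$

*(b) In $\mathcal T$, on $\mathcal G$, every nonempty cell and every $y\in[\Delta,K\Delta]$ satisfy*
$$U(C)\le\sum_{i\in C}(1-\theta_i/y)^2+B|C|\varepsilon_C\Delta^{-2}.$$

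*(c) In $\mathcal E$, let $k\ge2$, and suppose that every $\varepsilon_C$ is bounded by a deterministic sequence that is $o(\Delta^{2k-1})$. For each $\eta>0$, there is $\rho_0>0$ such that the following holds on $\mathcal G$ for large $n$. If $\rho(C)\le\rho_0$, and some cell $C'$ has average effect at most $\rho_0\Delta$, then $U(C)\le(w_k+\eta)|C|$.*

*Proof of (a):* Let $z_q=\Phi^{-1}(1-q)$, so that $z_q\sim\sqrt{2\log n}$. Then
$$\mathbb P(P_i>1-q)=\Phi(-z_q-\theta_i)\le qe^{-\theta_iz_q}\le q(\lambda_i+o(1)).$$
The error is uniform, since $\sup_{x\ge0}|e^{-ax}-e^{-x}|\to0$ as $a\to1$. Given the training data, the count in (4) has variance at most $|C|q$. The result follows from $\sum_C\sqrt{|C|}\le\sqrt{Jn}$.

*Proof of (b):* We first obtain a bound that also serves for (c). Let $\psi_l(x)=x^le^{-x^2/8}$. For $t\in[-2,1]$, put
$$\psi_l^t(x)=\mathbb E\,\psi_l(x+\sqrt t\,\zeta),$$
where $\sqrt t$ is imaginary if $t<0$. This operation multiplies the Fourier transform by $e^{-t\omega^2/2}$. Each $\psi_l^t$ is a real polynomial times a normal density of variance $4+t$, and its total variation is bounded uniformly in $t$.

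On $\mathcal G$, the laws $G_C*N(0,\sigma^2)$ and $G_C^0*N(0,1)$ are within Kolmogorov distance $2\varepsilon_C$, for any explanation. If $\sigma^2\le2$, integrate $\psi_l^{-\sigma^2}$ against both laws and integrate by parts. With $v=1-\sigma^2$, this gives, for each fixed $l$,
$$\Big|\int\psi_l\,dG_C-\int\psi_l^v\,dG_C^0\Big|\le B\varepsilon_C.\tag{11}$$

In $\mathcal T$, we have $v=0$. The function $(1-x/y)^2e^{-x^2/8}$ is nonnegative and equals one at zero, so its $G_C$-integral bounds $G_C(\{0\})$. Applying (11) for $l=0,1,2$ proves (b).

*Proof of (c):* Suppose that the claim fails. Along a subsequence, there are then cells $C,C'$ and explanations such that $\rho(C)\to0$, the average effect in $C'$ is $o(\Delta)$, and
$$G_C(\{\mu_0\})>w_k+\eta.\tag{12}$$
Let $y$ attain $\rho(C)$. We pass to further subsequences as needed.

The law $G_C*N(0,\sigma^2)$ converges to $N(0,1)$ and has density at most $1/(\sigma\sqrt{2\pi})$. Hence $\sigma\to\sigma_*\le1$. Characteristic functions show that $G_C\to N(0,1-\sigma_*^2)$ weakly. Convergence to a continuous law would contradict (12). Therefore $v\to0$, the law $G_C$ tends to a point mass at zero, and $\mu_0\to0$.

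Put $u=\sqrt{\Delta^2+|v|}$, and let $v/u^2\to v_*$ and $y/u\to y_*$. Weight $G_C$ and $G_{C'}$ by $e^{-x^2/8}$ and rescale by $z=x/u$. Call the resulting measures $\nu$ and $\nu'$. By (11) and dominated convergence, for $0\le l\le2k-1$,
$$\int z^l\,d\nu\to\mathbb E(y_*+\sqrt{v_*}\,\zeta)^l,\qquad\int z^l\,d\nu'\to\mathbb E(\sqrt{v_*}\,\zeta)^l.\tag{13}$$

Both measures are supported on $[z_0,\infty)$, where $z_0=\mu_0/u$, and $\nu(\{z_0\})\ge w_k+\eta-o(1)$. The second moment of $\nu$ is bounded, so we may assume that $z_0\to z_*\in\mathbb R$. The moments of $\nu'$ through order two give $z_*\le0$ and $v_*\ge0$.

If $v_*=0$, then $u/\Delta\to1$ and $y_*\ge1$. By (13), $\int(z-y_*)^2d\nu\to0$. This is incompatible with the atom at $z_0$.

If $v_*>0$, change coordinates so that the limiting moments of $\nu$ are those of $N(0,1)$, keeping the notation $z_0$ and $z_*$. Let $p(z)$ be the multiple of $\mathrm{He}_k(z)/(z+x_k)$ with $p(-x_k)=1$. It has degree $k-1$ and vanishes at the other Gauss nodes. Exactness of the Gauss rule gives
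$$0\le\int(z-z_0)p(z)^2\,d\nu\to w_k(-x_k-z_*),\qquad\int p^2\,d\nu\to w_k.$$

The first relation shows that $z_*\le-x_k$. All zeros of $p$ lie to the right of $-x_k$, so $p(z_*)^2\ge1$. The second relation now gives $\limsup\nu(\{z_0\})\le w_k$, a contradiction. $\blacksquare$

### Proof of Theorem 3

We may restrict attention to those $n$ for which $W_n(\alpha-\eta)>\eta$. In all three cases, we then have $\Delta\ge n^{-1/4}$ for large $n$, so $\log n=o(n\Delta^2)$. Fix a fold $A$.

*Step 1: The scores are consistent.* Let $\theta''$ be the vector of effects on $A''$, indexed by blocks, and put $E_d=\|Y^d-\theta''\|_2$. Choose a dyadic $d_0\in[d_n/(8b),d_n/(4b)]$. Each score $Y^{d_0}$ averages at least $d_0^3$ independent variables, all within distance $d_n$ of the block's voxels. By (A2),
$$\mathbb EE_{d_0}^2\le o(n\Delta^2)+Bn/d_n^3=o(n\Delta^2).$$

Apart from a term free of $d$, the selection criterion is $E_d^2-2\langle\xi'',Y^d-\theta''\rangle$, where $\xi''$ is the noise on $A''$. Given the data on $A'$, the inner product is $N(0,E_d^2)$. There are $O(\log n)$ ranges, so with probability tending to one each inner product has modulus at most $E_d\sqrt{\log n}$. On that event, $E_{\hat d}\le E_{d_0}+2\sqrt{\log n}$.

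Write $Y_i$ for the selected score of the block that contains $i$. By (A2) and the Cauchy–Schwarz inequality,
$$\sum_{i\in A}|Y_i-\theta_i|=o_P(n\Delta).\tag{14}$$

*Step 2: The ranking is nearly optimal.* Let $R_A$ be the longest initial run of cells of total size at most $W_n(\alpha-\eta)|S|/b^3$. Its size is within $o(n)$ of this value, and hence has order $n$.

Let $g$ be nonincreasing and 1-Lipschitz. Among subsets of $A$ of its size, $R_A$ minimizes $\sum g(Y_i/\Delta)$. Also, replacing $\theta$ in each block by its value at the $A$-voxel changes it by $o(n\Delta)$ in $\ell^1$, by (A2). With (14), these two facts give
$$\sum_{i\in R_A}g(\theta_i/\Delta)\le b^{-3}\min_{|Q|=b^3|R_A|}\ \sum_{i\in Q}g(\theta_i/\Delta)+o_P(n),\tag{15}$$
uniformly in $g$, where $Q$ ranges over subsets of the whole image.

Taking $g(x)=(1-x)_+$ shows that $|R_A\setminus S|=o_P(n)$. We also have
$$\Lambda(R_A)\le(\alpha-\eta)|R_A|+o_P(n).\tag{16}$$
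For a constant floor, this follows from $W_n(\alpha-\eta)>0$. For $\mathcal P$, apply (15) with $g(x)=\exp(-x\Delta\sqrt{2\log n})$ on $[1,\infty)$, with $g=1$ on $(-\infty,0]$, and with $g$ linear in between.

*Step 3: The run passes the audit.* Clip the scores to $[\Delta,K\Delta]$. Since the cells are consecutive in rank, the ranges of their clipped scores sum to at most $K\Delta$. Taking $y$ to be a clipped score in each cell gives
$$\sum_{C\subseteq R_A}|C|\rho(C)\le\frac1\Delta\sum_{i\in A}|Y_i-\theta_i|+K|R_A\setminus S|+K\max_C|C|=o_P(n).\tag{17}$$
Here $J=O(h)$, $L=O(\log h)$, and $\varepsilon_C=O(\sqrt{h\log h/n})$. Moreover, $\mathbb P(\mathcal G)\to1$. We claim that
$$\sum_{C\subseteq R_A}U(C)\le\Lambda(R_A)+o_P(n).\tag{18}$$

For $\mathcal P$, this is Lemma 8(a). For $\mathcal T$, it follows from Lemma 8(b), (17), and the bound $(1-\theta_i/y)^2\le K|\theta_i-y|/\Delta$.

For $\mathcal E$, (A1) and (A2) imply that $A$ has at least $\kappa|A|-o(n)$ nulls. Take a final run of cells with total size between $\kappa|A|/4$ and $\kappa|A|/2$. Its total score is at most that of a set of nulls of the same size. By (14), its total effect is $o_P(n\Delta)$, so one of its cells has average effect $o_P(\Delta)$.

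By (17), for each fixed $\rho_0$, the cells of $R_A$ with $\rho(C)>\rho_0$ contain $o_P(n)$ voxels. Use $U(C)\le|C|$ on these cells, and Lemma 8(c) with an arbitrarily small tolerance on the others. This proves (18).

Since $\gamma\to0$, (16) and (18) show that $R_A$ passes the audit with probability tending to one. The rejected run then contains $R_A$. Summing over the $b^3$ folds gives $N_{11}\ge W_n(\alpha-\eta)|S|-o_P(n)$. $\blacksquare$

### Proof of Theorem 5

For part 1, apply (2) conditionally on $H$. This is permitted by the uniformity noted in its proof. Taking $\eta<y$ gives $x+\lambda y\le\alpha(x+y)$, which is (9).

For part 2, let $R^0$ be the given procedure, and fix an integer $h\ge2$. Give the voxels independent uniform labels in $\{1,\dots,h\}$. Let $A_j$ be the set with label $j$, and let $T_j$ be the set of voxels farther than $r$ from $A_j$.

For each $j$, draw an artificial image $Z^j$ from the conditional law of $Z$ given $Z_{T_j}$ and the labels, under (7). Put
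$$\tilde R=\bigcup_{j=1}^h\big(R^0(Z^j)\cap A_j\big).$$
Splitting each term by residue class modulo $b$ expresses $\tilde R$ as a union of $J=b^3h$ cells. With $\gamma=\alpha/h$, reject $\tilde R$ if it passes the audit, and reject nothing otherwise. This procedure is valid by Theorem 2. It remains to find its outcome.

*Step 1: Withholding a label loses little information.* We compare channels one voxel at a time, in the spirit of [27]. Suppose that an observation $X$ depends on all other variables only through $H_{i'}$, with conditional densities $g_0$ and $g_1$. Put
$$\mathcal I(p)=\int\frac{(g_1-g_0)^2}{pg_1+(1-p)g_0}.$$
Let $O$ denote the other observations. Put $p=\mathbb P(H_{i'}=1\mid O)$ and $a=\mathbb E(H_i\mid O,H_{i'}=1)-\mathbb E(H_i\mid O,H_{i'}=0)$. Bayes' rule gives
$$\mathbb E\,\mathrm{var}(H_i\mid O,X)=\mathbb E\,\mathrm{var}(H_i\mid O)-\mathbb E\big[a^2p^2(1-p)^2\mathcal I(p)\big].\tag{19}$$

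For a normal shift of size $\Delta$, we have $\mathcal I(p)=\Delta^2(1+o(1))$ uniformly in $p$. Erasing the observation with probability $\epsilon$ multiplies $\mathcal I$ by $1-\epsilon$.

Fix $\delta\in(0,1)$ and suppose that $1-\epsilon>(1-\delta)^2$. Apply (19) at each voxel in turn. For large $n$, an image with effect $\Delta$ and independent erasures of probability at most $\epsilon$ then estimates each $H_i$ at least as well as a complete image with effect $(1-\delta)\Delta$.

The complement of $T_j$ is contained in such an erasure set when $h$ is large (cf. [28]). Indeed, let $\beta=(2r+1)^3$. Write the indicator of $i\in A_j$ as a product of $\beta$ independent $\mathrm{Bernoulli}(h^{-1/\beta})$ variables, one assigned to each lattice point within distance $r$ of $i$. A voxel outside $T_j$ must have an assigned variable equal to one. These events are independent over voxels, and each has probability at most $\beta h^{-1/\beta}$.

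Conditioning on $i\in A_j$ removes at most $\beta$ further voxels, which costs $O(\Delta^2)$ by (19). Let $\hat H_i^j$ be the posterior mean of $H_i$ given $Z_{T_j}$ and the labels. For $h$ sufficiently large in terms of $\delta$, we obtain
$$\frac1n\sum_j\mathbb E\sum_{i\in A_j}(H_i-\hat H_i^j)^2\le M_n((1-\delta)\Delta)+o(1).\tag{20}$$

*Step 2: Posterior counts concentrate.* We add a little information to weaken the posterior correlations, as in [29]. The identity of [30] states that
$$\frac{d}{ds}\,nM_n(\sqrt s)=-\mathbb E\,\|\mathrm{cov}(H\mid\sqrt sH+\xi)\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Since $0\le M_n\le1/4$, there is $\Delta^*\in[\Delta,(1+\delta)\Delta]$ at which this expectation is at most $n/(8\delta\Delta^2)=o(n^2)$.

Let $Z^*$ be an image with effect $\Delta^*$. Couple the images so that $Z$ is obtained from $Z^*$ by scaling and adding independent noise. Put $\hat H^*=\mathbb E(H\mid Z^*)$.

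Any set $Q$ chosen from $Z$, the labels, and independent randomization is conditionally independent of $H$ given $Z^*$. Hence, uniformly over such $Q$,
$$\mathbb E\Big(\sum_{i\in Q}(H_i-\hat H_i^*)\Big)^2\le n\,\mathbb E\|\mathrm{cov}(H\mid Z^*)\|_F=o(n^2).$$
Orthogonality of conditional expectations and (20) give
$$\frac1n\sum_j\mathbb E\sum_{i\in A_j}(\hat H_i^*-\hat H_i^j)^2\le M_n((1-\delta)\Delta)-M_n((1+\delta)\Delta)+o(1).$$
By (8) and the Cauchy–Schwarz inequality, there are therefore numbers $\omega_h$, tending to zero as $h\to\infty$, such that
$$\sum_j\mathbb E\Big|\sum_{i\in Q_j\cap A_j}(H_i-\hat H_i^j)\Big|\le n(\omega_h+o(1))\tag{21}$$
for any such sets $Q_1,\dots,Q_h$.

*Step 3: The outcome is preserved.* The labels are independent of $(H,R^0(Z))$. Thus $R^0(Z)\cap A_j$ has $n(x+y)/h+o_P(n)$ voxels, of which $ny/h+o_P(n)$ are active.

By construction, $R^0(Z^j)$ and $R^0(Z)$ have the same joint law with the labels and $Z_{T_j}$. Their intersections with $A_j$ therefore have identically distributed sizes, and identically distributed sums of $\hat H_i^j$.

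Apply (21) with $Q_j=R^0(Z)$, and again with $Q_j=R^0(Z^j)$. This gives $|\tilde R|/n\to x+y$ in probability, and
$$\mathbb E\Big|\frac{|\tilde R\cap S|}{n}-y\Big|\le2\omega_h+o(1).$$

By Lemma 8(a), or Lemma 8(b) at the level $\Delta$,
$$\sum_CU(C)\le|\tilde R\setminus S|+\lambda|\tilde R\cap S|+o_P(n)$$
outside an event of probability at most $\gamma$. Since $x+\lambda y<\alpha(x+y)$, the probability of failing the audit tends to zero as $n\to\infty$ and then $h\to\infty$. Letting $h$ increase sufficiently slowly with $n$ gives valid procedures with outcome $(x,y)$. $\blacksquare$
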